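# A CHAIN RULE FOR BLACKBOXES OBSERVED UP TO SYMMETRY: ERROR BOUNDS AND APPLICATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Calculus rules for simplex gradients approximate a composition $f\circ g$ by modeling the inner map $g$. They need every evaluation of $g$ to be reported in the same frame. Many blackboxes instead return their output only up to a permutation, a phase, or an orthogonal change of basis. We prove that, for every known compact group $G$ of orthogonal matrices, this costs only constant factors. If the $r$th derivative of $g$ has a known bound $L$ on a ball of radius $\Delta$ in $\mathbb R^d$, then $N$ adaptively chosen evaluations give a polynomial model whose error modulo $G$ is at most $\kappa L\Delta^r$. The constants $N$ and $\kappa$ depend only on $G$, $d$, and $r$, and they are not explicit. No nondegeneracy is assumed. For $r\ge2$, a fixed sample set attains this order if and only if $G$ is finite. As an application, suppose $f$ is known, Lipschitz, and $G$-invariant, $g$ has a Lipschitz Jacobian, and $f\circ g$ is bounded below. Then a randomized method finds a point near an $\varepsilon$-stationary point in $O(d\varepsilon^{-2})$ exact evaluations, with a constant depending on $G$.

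**Key words.** derivative-free optimization, chain rule, error bounds, orbit space, adaptive sampling

**AMS subject classifications.** 90C56, 65D05, 14P10, 57S15

## 1. Introduction.

In derivative-free optimization (DFO), the objective is available only through a blackbox, and the main cost is the number of evaluations. Model-based methods rest on one fact: a bounded number of well-placed evaluations in a ball of radius $\Delta$ gives a linear model with error $O(\Delta^2)$, or a quadratic model with error $O(\Delta^3)$. That number does not grow as $\Delta$ shrinks [6].

When the objective is assembled from several outputs, each output can be modeled separately. Calculus rules for simplex gradients were first considered by Regis [18]. In 2020, Hare and Jarry-Bolduc [12] proved general product, quotient, and chain rules and used them to define simplex calculus gradients. Their product gradient is exact for linear factors, and its error bound decreases with the size of the factors. Models assembled in this way are analyzed in [5, 11] and used for nonsmooth problems in [13].

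These constructions form differences such as $g(x_i)-g(x_0)$, so the outputs must be labeled consistently. A remark in [12] shows why this matters. It notes that every univariate polynomial splits into linear factors, so the product gradient is exact for it. If the polynomial also depends on design variables, however, a root finder returns the factors in no particular order. The same difficulty takes many forms:

- Unlabeled factors or particles are known up to a permutation.
- The eigenvalues of a symmetric matrix determine it up to orthogonal conjugation.
- A complex response vector may be known only up to a phase.
- A reduced-order model is a tuple of matrices written in an arbitrary orthonormal basis.

In each case a smooth map $g$ is observed only up to an unknown element of a compact group $G$. That element changes from one evaluation to the next.

Choosing a canonical representative, for instance by sorting, destroys smoothness. Interpolating polynomial invariants preserves smoothness, but loses accuracy when the invariants are inverted. For eigenvalues, the latter approach was proposed by Opalka and Domcke [15]. Gutleb, Barrett, Westermayr, and Ortner [10] show that it turns an error $\eta$ into $\sqrt\eta$ where two eigenvalues cross. Pradovera and Borghi [17] combine matching and adaptive sampling in one parameter. For photonic band functions, Wang and Li [20] obtain exponential convergence when there are finitely many singular points, and first-order convergence otherwise. None of these works gives the full interpolation order through arbitrary crossings, and none treats general groups.

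Our goal is to show that the basic fact of model-based DFO holds for every compact group of symmetries. A number of evaluations that is *independent of $\Delta$ and $g$* gives a model of full order, provided the points are chosen adaptively. Throughout, we count evaluations and do not bound the arithmetic performed between them.

Section 2 states the main theorem and the resulting chain rule. Section 3 constructs poised sets modulo $G$, and section 4 proves that boundedly many evaluations suffice. Section 5 shows that adaptivity is needed exactly when $G$ is infinite, and that the chain rule fails for a product with hidden factors. Section 6 treats the dependence on the dimension and applies the theorem to optimization. Section 7 lists open directions.

## 2. Blackboxes observed up to symmetry.

Fix a compact group $G$ of orthogonal $p\times p$ matrices.

**Definition 1** ($G$-blackbox). *The orbit distance on $\mathbb R^p$ is*
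$$\rho(a,b):=\min_{U\in G}\|a-Ub\|.$$
*A $G$-blackbox for a map $g$, with tolerance $\eta\ge0$, is any map $y$ such that $\rho(y(x),g(x))\le\eta$ for all $x$.*

The map $y$ need not be continuous. For example, an eigenvalue solver is a $G$-blackbox for conjugation: take $y(x)$ to be the diagonal matrix of eigenvalues.

Let $\mathbb B$ be the closed unit ball of $\mathbb R^d$, and let $\Theta$ be the space of polynomial maps $\mathbb R^d\to\mathbb R^p$ of degree at most $\ell$. On $\Theta$ we use the pseudometric
$$\operatorname{dist}(P,Q):=\max_{x\in\mathbb B}\rho(P(x),Q(x)).$$

**Theorem 2** (interpolation modulo $G$). *There are constants $N$ and $\kappa$, depending only on $G$, $d$, and $\ell$, and a deterministic algorithm with the following property. Given $\eta>0$ and a $G$-blackbox with tolerance $\eta$ for an unknown $P\in\Theta$, it evaluates at most $N$ points of $\mathbb B$ and returns $Q\in\Theta$ with*
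$$\operatorname{dist}(P,Q)\le\kappa\eta .$$

The proof occupies sections 3 and 4. We first record its consequence for compositions.

**Corollary 3** (chain rule). *Let the $(r-1)$st derivative of $g$ be Lipschitz on $B(x_0,\Delta)$ with known constant $L>0$. Let a $G$-blackbox for $g$ have known tolerance $\eta_0\ge0$, and set $\eta:=\eta_0+L\Delta^r/r!$. Then $N$ evaluations in $B(x_0,\Delta)$ give a polynomial map $Q$ of degree at most $r-1$ with $\rho(Q(x),g(x))\le(\kappa+1)\eta$ on that ball. Hence every $G$-invariant function $f$ satisfies*
$$|f(Q(x))-f(g(x))|\le\sup_{\|e\|\le(\kappa+1)\eta}|f(g(x)+e)-f(g(x))|,\qquad x\in B(x_0,\Delta).\tag{1}$$

*Proof.* The blackbox has tolerance $\eta$ for the Taylor polynomial of $g$ of degree $r-1$. Rescale the ball and apply Theorem 2. ∎

Up to the constant, (1) is the bound available when the outputs are labeled. The next example shows where the difficulty lies.

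*Example* 4. Let $G$ be the rotations of the plane, so that only $\|P(x)\|$ is observed. The maps $(x-c,0)$ and $(x-c,\delta)$ have orbit distance $\delta$ at $x=c$, but at most $\delta^2/(2|x-c|)$ elsewhere. An algorithm must first locate $c$ and then evaluate near it. In general the point $c$ is replaced by unknown singular sets, nested at several scales.

## 3. Invariants and poised sets.

We use three classical facts.

- The group $G$ is real algebraic. Its algebra of invariant polynomials has finitely many generators $\sigma=(\sigma_1,\dots,\sigma_s)$, and $\sigma$ separates orbits [14].
- Every smooth invariant function equals $F\circ\sigma$ for some smooth $F$ (Schwarz [19]).
- Let $H$ be the stabilizer of $a_0$, and let $W$ be the normal space to the orbit of $a_0$ at that point. For a small ball $S\subset W$ around $a_0$, the natural map $G\times_HS\to\mathbb R^p$ is an equivariant diffeomorphism onto an open set (the slice theorem [3, Chapter VI]).

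In particular, $\rho$ and $\operatorname{dist}$ are semialgebraic.

For a degree $E$, let $\Phi(a,\tau)$ be the set of invariant polynomials $\varphi$ of degree at most $E$ such that $|\varphi(b)|\le1$ whenever $\rho(a,b)\le\tau$. For $\varphi\in\Phi(a,\tau)$ and $R\ge1$, the inequalities of Chebyshev and Markov give
$$(2R)^{-E}\varphi\in\Phi(a,R\tau),\qquad |\varphi(b)-\varphi(b')|\le C_R\,\frac{\rho(b,b')}{\tau}\quad\text{if }\rho(a,b),\rho(a,b')\le R\tau,\tag{2}$$
where $C_R$ depends only on $R$ and $E$.

The next lemma shows that a single degree $E$ suffices at every point and every scale. Induction through slices is a standard technique for orbit spaces; see [1, 16].

**Lemma 5** (separation at every scale). *There are $E\ge2$ and $C\ge1$, depending only on $G$, such that the following hold.*

(i) *If $\tau=\rho(a,b)>0$, then some $\varphi\in\Phi(a,\tau)$ has $|\varphi(a)-\varphi(b)|\ge1/C$.*

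(ii) *For each $a$ there are $r_1,\dots,r_p\ge0$ such that, for each $\tau>0$, some $\varphi\in\Phi(a,\tau)$ satisfies*
$$\varphi(b)-\varphi(a)\ge\frac{\rho(a,b)^2}{C\tau^2}-C\sum_{r_i>0}\min\Big\{\frac{r_i}{\tau},\frac{\tau}{r_i}\Big\}\qquad\text{whenever }\rho(a,b)\le\tau .$$

*Proof.* We use induction on $p$, the case $p=0$ being trivial. If $a=0$, take $\varphi=\|\cdot\|^2/\tau^2$. Otherwise, rescale so that $\|a\|=1$, and put $r_p=1$. We may move $b$ in its orbit so that $\|a-b\|=\rho(a,b)$.

*Small $\tau$.* Fix a unit vector $a_0$, with $H$ and $W$ as above. Then $W=\mathbb Ra_0\oplus W'$, where $H$ fixes $a_0$ and $\dim W'<p$. By induction the lemma holds for $H$ on $W'$.

It therefore holds for $H$ on $W$, with at most $p-1$ radii. Indeed, the squared orbit distance on $W$ is the sum of those on the two summands. For (i), use the summand with the larger distance, together with (2). For (ii), average the polynomial for $W'$ with the normalized square of the displacement along $a_0$.

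Near $a_0$, the slice theorem gives a smooth map $\pi$ into $W$ with $\pi(a_0)=a_0$ and $\pi(z)\in Gz$. Let $\lambda\ge1$ be a Lipschitz constant for $\pi$. For $a,b$ near $a_0$,
$$\rho(a,b)\le\rho_H(\pi(a),\pi(b))\le\lambda\|a-b\|.\tag{3}$$

Let $E'$ be the degree obtained for $H$, and fix a basis $u_l$ of the $H$-invariant polynomials on $W$ of degree at most $E'$. By the slice theorem and a cutoff, each $u_l$ agrees near $a_0$ with the restriction of a smooth $G$-invariant function. By Schwarz's theorem, $u_l\circ\pi=F_l\circ\sigma$ near $a_0$, with $F_l$ smooth.

Let $\psi=\sum c_lu_l\in\Phi_H(\pi(a),\lambda\tau)$. By (2), $c_l=O(\tau^{-E'})$. Replace each $F_l$ by its Taylor polynomial of degree $E'$ at $\sigma(a)$. On $B(a,\tau)$ this changes $F_l\circ\sigma$ by $O(\tau^{E'+1})$. We obtain a $G$-invariant polynomial $\varphi$, of degree at most $E'\max_i\deg\sigma_i$, with
$$|\varphi-\psi\circ\pi|=O(\tau)\quad\text{on }B(a,\tau).$$
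The estimate is uniform for $a$ near $a_0$. For small $\tau$, it gives $\varphi/2\in\Phi(a,\tau)$.

Now take $\psi$ from the lemma for $H$, rescaled by (2) if necessary. By (3), both assertions follow for $G$. In (ii), the term with $r_p=1$ absorbs the error $O(\tau)$. Finitely many such neighborhoods cover the unit sphere, so the lemma holds for all $\tau$ below some $\delta\in(0,1)$.

*The case $\tau\ge\delta$.* For (i) with $\tau\le4$, use compactness and the fact that $\sigma$ separates orbits. For (ii) with $\tau\le4$, take $\varphi=0$ and enlarge $C$. For $\tau>4$, take $\varphi=\|\cdot\|^2/(\tau+1)^2$. Both assertions then follow from $\|b\|^2-1\ge\rho(a,b)^2/2-2$. ∎

We fix this $E$ from now on. The next sample sets come from the maximum-volume construction used for ordinary poised sets [6], but they depend on the current model.

**Lemma 6** (poised sets modulo $G$). *There are constants $N_0,C_0\ge1$ and semialgebraic maps $x_1,\dots,x_{N_0}:\Theta\times(0,\infty)\to\mathbb B$ with the following property. Let $P,P',Q\in\Theta$, write $x_j=x_j(Q,\tau)$, and suppose that*
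$$\operatorname{dist}(P,Q)\le\tau,\qquad e:=\max_j\rho(P(x_j),P'(x_j))<\tau/C_0 .$$
*Then*

(i) *$|\varphi(P(x))-\varphi(P'(x))|\le C_0e/\tau$ for all $x\in\mathbb B$ and $\varphi\in\Phi(P(x),\tau)$;*

(ii) *$\operatorname{dist}(P,P')\le\tau(C_0e/\tau)^{1/E}$.*

*Proof.* Each pair $x\in\mathbb B$, $\varphi\in\Phi(Q(x),\tau)$ defines a polynomial $R\mapsto\varphi(R(x))$ on $\Theta$ of degree at most $E$. These polynomials form a compact subset of a space of fixed dimension $N_0$. Choose among them a basis of their span with maximal volume, and let $x_j$ be the corresponding points. By Cramer's rule, every member of the set is a combination of this basis with coefficients in $[-1,1]$.

By (2), the values of each basis element at $P$ and $P'$ differ by $O(e/\tau)$. The same then holds for every member of the set. A fixed multiple of $\Phi(P(x),\tau)$ lies in $\Phi(Q(x),\tau)$, so (i) follows.

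Let $s(x):=\rho(P(x),P'(x))$. If $0<s(x)\le\tau$, then Lemma 5(i) and (2) give an element of $\Phi(P(x),\tau)$ that separates $P(x)$ from $P'(x)$ by a fixed multiple of $(s(x)/\tau)^E$. After enlarging $C_0$, we get
$$(s(x)/\tau)^E\le C_0e/\tau<1 .$$
Thus $s$ never equals $\tau$. Since $s(x_1)<\tau$ and $\mathbb B$ is connected, $s<\tau$ everywhere, and (ii) follows.

The asserted property of the points is a semialgebraic condition, so they can be chosen semialgebraically [7]. ∎

Lemma 6 already gives a simple procedure.

> **Algorithm 1: Repeated interpolation modulo $G$.**
>
> **0. Initialize.** Evaluate $y$ on a set poised for degree $\ell$. Use $\|P(x)\|\le\|y(x)\|+\eta$ to find $\tau\ge\operatorname{dist}(P,0)$. Set $Q=0$.
>
> **1. Refine.** While $\tau>4C_0\eta$, evaluate $y$ at the points $x_j(Q,\tau)$. Replace $Q$ by any element of $\Theta$ within orbit distance $\eta$ of these data, and replace $\tau$ by $\tau(2C_0\eta/\tau)^{1/E}$.

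Each pass preserves $\operatorname{dist}(P,Q)\le\tau$ and multiplies $\log(\tau/(2C_0\eta))$ by $1-1/E$. The number of passes is therefore doubly logarithmic in the initial ratio $\tau/\eta$. We next remove this dependence.

## 4. A bounded number of evaluations.

We pass to an ordered field with infinitely large elements and use logical compactness. This is a classical way to obtain uniform bounds [8].

### 4.1. Reduction to a statement about fields.

Let $\mathbb R\subseteq\mathbf K\subseteq\mathbf M$ be real closed fields. A set or function is *$\mathbf K$-definable* if it is semialgebraic with coefficients in $\mathbf K$. We use the standard properties of these objects [2, 7]: Tarski's transfer principle, definable choice, piecewise smoothness and monotonicity, and the mean value and extreme value theorems. By transfer, (2) and Lemmas 5 and 6 hold in these fields with the same real constants.

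We write:

- $a\lesssim b$ if $|a|\le n|b|$ for some $n\in\mathbb N$;
- $a\ll b$ if $n|a|<|b|$ for all $n\in\mathbb N$;
- $a\asymp b$ if $a\lesssim b\lesssim a$.

A *scale* is a $\asymp$-class of positive elements, and $o(1)$ denotes a quantity $\ll1$. Every $a\lesssim1$ is a real number plus $o(1)$. A positive element is *new over $\mathbf K$* if its scale contains no element of $\mathbf K$. An interval with endpoints $0<a\ll b$ is *wide*. It meets infinitely many scales, since it contains $a(b/a)^q$ for each rational $q\in(0,1)$.

**Proposition 7.** *Let $P\in\Theta(\mathbf M)$. Suppose that for every $x\in\mathbb B(\mathbf K)$ there is $y(x)\in\mathbf K^p$ with $\rho(y(x),P(x))\le1$. Then $\operatorname{dist}(P,Q)\lesssim1$ for some $Q\in\Theta(\mathbf K)$.*

In the application, $\mathbf K$ consists of everything that can be computed from finitely many evaluations.

*Proof of Theorem* 2, *assuming Proposition* 7. Rescale the outputs so that $\eta=1$, and extend $y$ to $\mathbb R^d$ by projecting onto $\mathbb B$. A *term* is a finite expression without variables, built from real constants, real semialgebraic functions, and the components of $y$. Each term describes a deterministic computation with a fixed number of evaluations.

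We claim that there are finitely many tuples of terms $Q_1,\dots,Q_n$, viewed as elements of $\Theta$, and a real $C$, such that
$$\min_i\operatorname{dist}(P,Q_i)\le C$$
for every admissible pair $(P,y)$. Suppose not. Introduce constant symbols for the coefficients of $P$, which are not allowed in terms. Then every finite subset of the following first-order sentences has a model:

- all true sentences about the real field and its semialgebraic functions;
- $\rho(y(x),P(x))\le1$ for all $x\in\mathbb B$;
- $\operatorname{dist}(P,Q)>k$, for each tuple of terms $Q$ and each $k\in\mathbb N$.

By the compactness theorem, all these sentences have a common model $\mathbf M$. The values of the terms in $\mathbf M$ are closed under semialgebraic functions and under $y$. They therefore form a real closed field $\mathbf K\supseteq\mathbb R$ that contradicts Proposition 7. This proves the claim.

Compute $Q_1,\dots,Q_n$. For each pair of them, evaluate $y$ at a point where their orbit distance is largest. Return a candidate $Q_j$ whose largest orbit distance to these new data is least.

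A candidate $Q_i$ with $\operatorname{dist}(P,Q_i)\le C$ fits the data within $C+1$, so $Q_j$ does too. Hence $\operatorname{dist}(Q_i,Q_j)\le2C+2$, and $\operatorname{dist}(P,Q_j)\le3C+2$. ∎

### 4.2. Functions of one variable.

Let $\mathbf L$ be real closed, with $\mathbb R\subseteq\mathbf L\subseteq\mathbf M$. We use the following case of the preparation theorem [9]. The domain of an $\mathbf L$-definable function $h$ of one variable splits into finitely many points and $\mathbf L$-definable open intervals, on each of which
$$h(t)=c\,|t-\theta|^\alpha u(t),\qquad |u(t)-1|<1/10.\tag{4}$$
Here $c,\theta\in\mathbf L$, $\alpha\in\mathbb Q$, and $\theta$ lies outside the interval.

**Lemma 8.** *Let $h$ be $\mathbf M$-definable on $[a,b]$, where $0<a<b$.*

(i) *If $h\ge0$, then $[a,b]$ splits into finitely many points and intervals such that, on each wide piece, either $h=0$ or some ratio $h(t)/(ct^\alpha)$ lies between two positive real numbers.*

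(ii) *If $h$ is continuous, then there are $t,t'\in[a,b]$ with $t\le t'\le2t$ and $h(b)-h(a)\lesssim h(t')-h(t)$.*

*Proof.* For (i), subdivide each interval in (4) at $|\theta|/2$ and $2|\theta|$.

For (ii), assume $h(a)\ne h(b)$. Pass to a subinterval where $h$ is strictly monotone and changes by an amount $\gtrsim h(b)-h(a)$. Apply (4) to the inverse of $h$, and take the longest piece. Within that piece, take a subinterval of sufficiently small real relative length, at the end farthest from $\theta$. There the inverse varies by a factor of at most $2$. ∎

We distinguish two types of points $t^*\in\mathbf M\setminus\mathbf L$. In the language of valuation theory, they generate value-transcendental and immediate extensions.

- **Type I.** The point $t^*$ is new over $\mathbf L$ and lies between two positive elements of $\mathbf L$.
- **Type II.** There is no $\theta\in\mathbf L$ for which $|t^*-\theta|$ is new over $\mathbf L$.

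A *neighborhood* of $t^*$ means a closed interval of $\mathbf M$ that contains $t^*$ and has endpoints in $\mathbf L$. For type I we take positive endpoints, so a neighborhood is wide on both sides of $t^*$.

Definable subsets of a line are finite unions of points and intervals. Consequently, for either type, *every $\mathbf L$-definable property of $t^*$ holds on a neighborhood*.

If $h$ is $\mathbf L$-definable and $h(t^*)\ne0$, then on some neighborhood, and for some $c\in\mathbf L$,
$$h(t)\asymp ct^\alpha\quad\text{(type I)},\qquad h(t)=c\,(1+o(1))\quad\text{(type II)}.\tag{5}$$
The first statement follows from (4). For type II, (4) shows that every nonzero value $h(t^*)$ has the scale of an element of $\mathbf L$. Since $\mathbb R\subseteq\mathbf L$, we can write $h(t^*)=c(1+o(1))$. Apply the same observation to $h/c-1$. Its value at $t^*$ is bounded by an element of $\mathbf L$ that is $o(1)$, and this bound persists on a neighborhood.

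**Lemma 9** (monomial bases). *Let $\mathcal F$ be the $\mathbf M$-span of finitely many $\mathbf L$-definable functions. On some neighborhood of $t^*$, it is spanned by differentiable functions $h_j$ such that*

(i) *for type I, $h_j(t)\asymp t^{\alpha_j}$, with distinct rational exponents $\alpha_j$;*

(ii) *for type II, $h_j(t)=(1+o(1))(t-t^*)^j$, for $j=0,1,\dots,n-1$ and some $n$.*

*Proof.* Identify functions that agree on a neighborhood, and use induction on the dimension of their $\mathbf L$-span. In (i), we also require the $h_j$ to lie in this $\mathbf L$-span. By (5), we may divide all the functions by a nonzero one, so assume that $1\in\mathcal F$. The derivatives span a space of dimension one less. Apply the induction hypothesis to it.

For type II, take the primitives of its basis that vanish at $t^*$, normalize them, and adjoin $1$. The mean value theorem gives (ii).

For type I, we obtain $\mathbf L$-definable $g_j\in\mathcal F$ with $g_j'\asymp t^{\alpha_j-1}$, of constant sign and with distinct $\alpha_j$. No $\alpha_j$ is zero. Otherwise, $g_j$ would change by an amount $\gg1$ over a wide interval, but by an amount $\lesssim1$ on each $[t,2t]$, contrary to Lemma 8(ii).

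Let $\theta_j$ be the endpoint of the neighborhood at which $t^{\alpha_j}$ is smaller. Then $g_j(t^*)-g_j(\theta_j)\asymp(t^*)^{\alpha_j}$, and this persists on a smaller neighborhood. The functions $g_j-g_j(\theta_j)$, together with $1$, give (i). ∎

In case (ii), suppose that $u=\sum b_jh_j$ satisfies $u\lesssim1$ on a subinterval $[t^*-r,t^*+r]$ of the neighborhood. Then
$$b_jr^j\lesssim1\quad\text{for all }j.\tag{6}$$
Indeed, if $u\ne0$, then $u(t^*+rs)/\max_j|b_jr^j|$ is a nonzero real polynomial in $s$, up to $o(1)$.

### 4.3. The size of the error can be determined.

For the rest of the section we assume the hypotheses of Proposition 7. As in step 0 of Algorithm 1, the coefficients of $P$ are bounded by an element of $\mathbf K$.

**Lemma 10.** *Let $Q\in\Theta(\mathbf K)$, and suppose that $D:=\operatorname{dist}(P,Q)\gg1$. Then $D$ is not new over $\mathbf K$, and some $Q'\in\Theta(\mathbf K)$ satisfies $\operatorname{dist}(P,Q')\ll D$.*

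*Proof.* Suppose that $D$ is new. Then it has type I over $\mathbf K$. The set
$$T:=\{\tau\in\mathbf K:1\le\tau<D\}$$
is closed under multiplication by positive integers. For $\tau<D$, apply Lemma 6(ii) to the pair $Q,P$. It gives an index $j$ such that
$$\delta(\tau):=\rho\big(P(x(\tau)),Q(x(\tau))\big)\ge\tau/C_0,\qquad x(\tau):=x_j(Q,\tau).$$

By Lemma 8(i), there is an interval $J$ containing all sufficiently large elements of $T$ on which one fixed $j$ works and $\delta(\tau)\asymp c\tau^\alpha$. Take $\tau\in T\cap J$ with $\tau\ge2C_0$. Then $\delta(\tau)$ is within a factor of $2$ of
$$\rho\big(y(x(\tau)),Q(x(\tau))\big)\in\mathbf K.$$
We may therefore take $c\in\mathbf K$, with $c>0$. For some real $C_1$, the $\mathbf K$-definable inequality
$$c\tau^\alpha\ge\tau/C_1\tag{7}$$
holds for all large elements of $T$. Hence it holds on a neighborhood $I$ of $D$.

Choose, $\mathbf K$-definably in $\tau$, a maximum-volume basis $\varphi_{\tau,i}$ in $\Phi(Q(x(\tau)),c\tau^\alpha)$. Put
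$$u_i(\tau):=\varphi_{\tau,i}\big(P(x(\tau))\big)-\varphi_{\tau,i}\big(Q(x(\tau))\big).$$
By Lemma 5(i) and (2), $\max_i|u_i|\asymp1$ on $J$.

Each $u_i$ is a polynomial in the coefficients of $P$, and its coefficients are $\mathbf K$-definable functions of $\tau$. After shrinking $I$, Lemma 9(i) gives $u_i=\sum_lb_{il}h_l$. Terms with different exponents can have the same scale at only finitely many scales of $\tau$. Outside these scales,
$$\max_i|u_i(\tau)|\asymp\max_{i,l}|b_{il}|\tau^{\alpha_l}.$$

The interval $I\cap J$ is wide. Therefore one term on the right is $\asymp1$ at two different scales. That term has exponent zero, so it is $\asymp1$ throughout $I$.

Choose $\tau\in I$ with $\tau\gg D$, avoiding the exceptional scales. Then $\max_i|u_i(\tau)|\gtrsim1$. By (2) and (7),
$$\delta(\tau)\gtrsim c\tau^\alpha\gtrsim\tau\gg D.$$
This contradicts $\delta\le D$, so $D$ is not new.

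Now choose $\tau\in\mathbf K$ with $D\le\tau\lesssim D$. The system
$$\rho(Q'(x_j),y(x_j))\le1,\qquad x_j=x_j(Q,\tau),$$
is defined over $\mathbf K$ and has the solution $P$. By transfer it has a solution $Q'\in\Theta(\mathbf K)$. Lemma 6(ii) gives $\operatorname{dist}(P,Q')\le\tau(2C_0/\tau)^{1/E}\ll D$. ∎

### 4.4. The improvement cannot continue forever.

*Proof of Proposition* 7. Suppose that $\operatorname{dist}(P,Q)\gg1$ for every $Q\in\Theta(\mathbf K)$. Let
$$\mathcal S:=\{\tau\in\mathbf K:\tau\ge\operatorname{dist}(P,Q)\text{ for some }Q\in\Theta(\mathbf K)\}.$$
By Lemma 10, for each $\tau\in\mathcal S$ there is $\tau'\in\mathcal S$ with $\tau'\ll\tau$. Call $e$ *negligible* if $e\lesssim\tau$ for all $\tau\in\mathcal S$. Equivalently, $e\ll\tau$ for all $\tau\in\mathcal S$. The number $1$ is negligible. By Lemma 10, no distance $\operatorname{dist}(P,Q)$ with $Q\in\Theta(\mathbf K)$ is negligible.

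Consider the elements of $\Theta(\mathbf M)$ at negligible distance from $P$; these include $P$. Choose one, $P^*$, whose coefficients have the least transcendence degree over $\mathbf K$. This degree is positive. Remove one element $t^*$ from a transcendence basis, and let $\mathbf L\subset\mathbf M$ be the real closure of the field generated over $\mathbf K$ by the others.

Then $P^*=\gamma_{t^*}$ for an $\mathbf L$-definable curve $t\mapsto\gamma_t\in\Theta$. By minimality,
$$\operatorname{dist}(P^*,R)\text{ is not negligible for any }R\in\Theta(\mathbf L).\tag{8}$$
By the choice of $P^*$,
$$\text{for each }\tau\in\mathcal S\text{ there is }Q\in\Theta(\mathbf K)\text{ with }\operatorname{dist}(P^*,Q)\le\tau.\tag{9}$$
We derive a contradiction in four steps.

*Step 1: The point $t^*$ has type II over $\mathbf L$.* Otherwise, some $|t^*-\theta|$ is new. Use this number or its reciprocal as the parameter, so that $t^*>1$ is new.

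Suppose first that $t^*$ exceeds all of $\mathbf L$. The coefficients of $P^*$ are bounded by an element of $\mathbf K$, so $\gamma$ is bounded near infinity. It has a limit in $\Theta(\mathbf L)$, and this limit is within distance $1$ of $P^*$. This contradicts (8).

Thus $t^*$ has type I. Define
$$s(t):=\max_{t\le t'\le2t}\operatorname{dist}(\gamma_t,\gamma_{t'}).$$
Each inequality in (9) persists on a neighborhood of $t^*$, and every neighborhood contains $[t^*,2t^*]$. Hence $s(t^*)$ is negligible.

Take a neighborhood on which $\gamma$ is continuous and $s$ is monotone. Choose its endpoint $\theta$ such that $s\le s(t^*)$ between $\theta$ and $t^*$. Lemma 8(ii), applied to $t\mapsto\operatorname{dist}(\gamma_t,\gamma_\theta)$, gives $\operatorname{dist}(P^*,\gamma_\theta)\lesssim s(t^*)$. This also contradicts (8).

*Step 2: The curve has a definite speed at all small scales.* The speed
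$$\limsup_{s\to t}\frac{\operatorname{dist}(\gamma_s,\gamma_t)}{|s-t|}$$
is $\mathbf L$-definable and finite near $t^*$. If it vanished at $t^*$, it would vanish on a neighborhood, contrary to (8). By (5), it lies in $[v/2,v]$ on a neighborhood $I$, for some $v\in\mathbf L$ with $v>0$. Thus $\gamma$ is $v$-Lipschitz on $I$. By (8),
$$v|\theta-t^*|\text{ is not negligible for any }\theta\in\mathbf L.\tag{10}$$

Let $\mathcal F$ be spanned by the monomials of degree at most $E$ in the coefficients of $\gamma_t$. It contains every function $t\mapsto\varphi(\gamma_t(x))$ with $\deg\varphi\le E$. Shrink $I$ so that Lemma 9(ii) applies. Let $r_0$ be the distance from $t^*$ to the nearer endpoint of $I$.

We claim that, for some real $c_1>0$,
$$\omega(r):=\max_{|t-t^*|\le r}\operatorname{dist}(\gamma_t,P^*)\ge c_1vr\qquad(0<r\le r_0).\tag{11}$$
This estimate is in the spirit of the Lipschitz bounds for curves in orbit spaces in [16].

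Fix $x\in\mathbb B(\mathbf M)$, put $a:=P^*(x)$, and let
$$\omega_x(h):=\max_{|t-t^*|\le h}\rho(\gamma_t(x),a).$$
We first show that
$$\omega_x(h)/h\lesssim\omega_x(r)/r\qquad(0<h\le r\le r_0).\tag{12}$$
The function $\omega_x$ is continuous and nondecreasing. By Lemma 8(i), it suffices to exclude a wide interval on which $\omega_x(h)\asymp ch^\alpha$, with $c>0$ and $0\le\alpha<1$.

Suppose that $\alpha=0$. Take $h'\ll h$ in that interval, and put $\tau:=\omega_x(h)$. Lemma 5(i) and (2) give $\varphi\in\Phi(a,\tau)$ such that
$$u(t):=\varphi(\gamma_t(x))-\varphi(a)$$
is $\gtrsim1$ somewhere within $h'$ of $t^*$. However, $u(t^*)=0$, and $|u|\le2$ within $h$ of $t^*$. By (6), $u=o(1)$ within $h'$ of $t^*$, a contradiction.

Suppose that $0<\alpha<1$. Choose $h$ in the interval, of larger scale than its left endpoint, so that $\tau:=\omega_x(h)$ avoids the scales of the radii $r_i$ belonging to $a$. Lemma 5(ii) gives $\varphi\in\Phi(a,\tau)$ for which
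$$u(t)\ge\frac{\rho(\gamma_t(x),a)^2}{C\tau^2}-o(1)\qquad(|t-t^*|\le h).$$
By (6), $u(t^*+hs)=q(s)+o(1)$ for $|s|\le1$, where $q$ is a real polynomial. This polynomial is nonnegative on $[-1,1]$ and vanishes at $0$, so $q(s)=O(s^2)$. Therefore
$$\omega_x(sh)\le(C's+o(1))\tau$$
for real $s\in(0,1]$, with a fixed real $C'$. But $\omega_x(sh)\ge c's^\alpha\tau$, with a fixed real $c'>0$. These bounds contradict each other for small $s$. This proves (12).

Given $r$, the definition of the speed provides $h\le r$ and $x$ with $\omega_x(h)\ge vh/4$. By (12), $\omega(r)\gtrsim vr$. The definable function $\omega(r)/(vr)$ has an infimum in $\mathbf M$. None of its values is $o(1)$, so neither is the infimum. This proves (11).

*Step 3: Some invariant detects this speed at $t^*$.* Define the $\mathbf L$-definable function
$$\mu(t,\tau):=\max\Big\{\,\big|\partial_s\varphi(\gamma_s(x))|_{s=t}\big|\;:\;x\in\mathbb B,\ \varphi\in\Phi(\gamma_t(x),\tau)\Big\}.$$
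Let $0<\tau\le vr_0$. By (11), there are $s$ and $x$ with
$$|s-t^*|\le\tau/v,\qquad c_1\tau\le\rho(\gamma_s(x),P^*(x))\le\tau.$$
By Lemma 5(i) and (2), some $\varphi\in\Phi(P^*(x),2\tau)$ separates these two points by at least a fixed real $c_2>0$. This polynomial belongs to $\Phi(\gamma_t(x),\tau)$ for every $t$ between $s$ and $t^*$. The mean value theorem gives
$$\tau\mu(t,\tau)\ge c_2v\quad\text{for some }t\text{ with }|t-t^*|\le\tau/v.\tag{13}$$

We claim that
$$\tau\mu(t^*,\tau)\ge c_2v\tag{14}$$
holds for arbitrarily small elements $\tau$ of $\mathcal S$. Suppose not. The set of $\tau\ge1$ at which (14) fails is definable over $\mathbf L$ and $t^*$. It then includes an interval containing all sufficiently small elements of $\mathcal S$.

The left endpoint $\tau_1\ge1$ of this interval is negligible. It is the value at $t^*$ of an $\mathbf L$-definable function. By (5), there is $\tau_0\in\mathbf L$ with $\tau_1<\tau_0\lesssim\tau_1$. Thus $\tau_0$ is negligible and lies in the interval.

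The $\mathbf L$-definable inequality $\tau_0\mu(t,\tau_0)<c_2v$ holds at $t^*$, and hence on a neighborhood. By (10), that neighborhood contains every point within $\tau_0/v$ of $t^*$, and $\tau_0\le vr_0$. This contradicts (13) and proves the claim.

*Step 4: One poised set determines the parameter.* Choose $\tau\in\mathcal S$ that satisfies (14) and $r:=\tau/v\le r_0$. Choose $\tau'\in\mathcal S$ with $\tau'\ll\tau$. By (9), there is $Q\in\Theta(\mathbf K)$ with $\operatorname{dist}(P^*,Q)\le\tau'$.

This inequality persists on a neighborhood within $I$, where consequently $\operatorname{dist}(\gamma_t,P^*)\le2\tau'$. By (11), the nearer endpoint $\theta$ of that neighborhood satisfies $|\theta-t^*|\le2\tau'/(c_1v)$. Hence
$$J:=\{t\in I:|t-\theta|\le2\tau'/(c_1v)\}$$
is a neighborhood of $t^*$ of length $\ll r$.

The points $x_j=x_j(Q,\tau)$ and the values $y(x_j)$ have coordinates in $\mathbf K$. Therefore
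$$t\mapsto\max_j\rho(\gamma_t(x_j),y(x_j))$$
is $\mathbf L$-definable and has a minimizer $t'\in\mathbf L$ on $J$. Its value at $t^*$ is at most the negligible number $e:=1+\operatorname{dist}(P,P^*)$. Thus $\gamma_{t'}$ and $P^*$ are within $2e$ at every $x_j$.

Let $x$ and $\varphi$ attain $\mu(t^*,\tau)$, and put
$$u(t):=\varphi(\gamma_t(x))-\varphi(P^*(x)).$$
Lemma 6(i) gives $u(t')\lesssim e/\tau$.

Now write $u=\sum b_jh_j$. We have $b_0=0$, $b_j\lesssim r^{-j}$ by (6), and $b_1\gtrsim1/r$ by (14). Since $|t'-t^*|\ll r$, the linear term dominates, so
$$u(t')\gtrsim|t'-t^*|/r .$$
It follows that $\operatorname{dist}(\gamma_{t'},P^*)\le v|t'-t^*|\lesssim e$. Since $\gamma_{t'}\in\Theta(\mathbf L)$, this contradicts (8). ∎

Theorem 2 is now proved.

## 5. Fixed sample sets and hidden factors.

In this section, $\psi$ is a smooth function that vanishes on $[-1/2,1/2]$ and equals $1$ outside $(-1,1)$.

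**Theorem 11** (when adaptivity is needed).

(i) *If $G$ is finite, then Theorem 2 holds with a fixed sample set.*

(ii) *Let $G$ be infinite, let $r\ge2$, and let $\mathcal X\subset\mathbb B$ be finite. For all small $\Delta$, there are smooth maps $g_1,g_2$ on $B(0,\Delta)$ whose derivatives of orders $1,\dots,r$ are bounded by $2$, and whose orbits agree on $\Delta\mathcal X$, but for which*
$$\max_x\rho(g_1(x),g_2(x))\ge c\,\Delta^{(r+1)/2}.$$
*Here $c>0$ does not depend on $\Delta$.*

*Proof.* (i) Let $n=\binom{d+\ell}{d}$. Take $|G|(n-1)+1$ generic points, so that any $n$ of them are poised for degree $\ell$. Let $Q$ fit the data within $\eta$. At each point there is $U\in G$ with $\|P(x)-UQ(x)\|\le2\eta$. The same $U$ occurs at $n$ of the points. Ordinary interpolation gives $\|P-UQ\|=O(\eta)$ on $\mathbb B$.

(ii) The Lie algebra of $G$ contains a nonzero matrix $A$. Choose a unit vector $a$ with $Aa\ne0$. Choose $\theta\in(-1,1)$ and $h>0$ so that $t(x):=e_1^Tx-\theta$ satisfies $|t|\ge h$ on $\mathcal X$. Define
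$$w_1:=ta,\qquad w_2:=ta+\delta Aa+\psi(t/h)\big(te^{\delta A/t}a-ta-\delta Aa\big).$$
On $\mathcal X$ we have $w_2=e^{\delta A/t}w_1$. Where $t=0$, the orbit distance is $\delta\|Aa\|$. The last term of $w_2$ and its first $r$ derivatives are $O(\delta^2)$. Take $g_i(x):=\Delta w_i(x/\Delta)$, with $\delta$ a sufficiently small multiple of $\Delta^{(r-1)/2}$. ∎

Thus, for an infinite group, a fixed pattern cannot guarantee an error better than $\Delta^{3/2}$ in the setting where labeled linear interpolation gives $\Delta^2$.

Observing only a product $f_1f_2$ corresponds to the noncompact symmetry $(f_1,f_2)\mapsto(cf_1,f_2/c)$. With $r=2$ and exact values, (1) would give a model $m$ satisfying
$$|m-f_1f_2|\le C\big(\Delta^2(|f_1|+|f_2|)+\Delta^4\big).\tag{15}$$
This is the counterpart, for function values, of the product bound in [12, Theorem 20]. It is attainable from unlabeled factors, by Corollary 3. It is not attainable from their product.

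**Proposition 12** (hidden factors). *Fix $N$ and $C$. For small $\Delta$, no deterministic algorithm using $N$ values of $f_1f_2$ attains (15) on $[-\Delta,\Delta]$ for all smooth $f_1,f_2$ with $|f_i'|,|f_i''|\le1$.*

*Proof.* Run the algorithm on $f_1=f_2=\sqrt\beta$, where $\beta=c\Delta^3$. Some $\theta\in[-\Delta,\Delta]$ is at distance at least $h=\Delta/(N+1)$ from all evaluated points. The pair
$$\tilde f_1(x)=x-\theta,\qquad\tilde f_2(x)=\frac{\beta\,\psi((x-\theta)/h)}{x-\theta}$$
produces the same answers. It satisfies the derivative bounds if $c>0$ is small enough in terms of $N$.

At $\theta$, the first pair requires $m(\theta)=c\Delta^3+O(\Delta^{7/2})$. The second requires $m(\theta)=O(\Delta^4)$. These conditions are incompatible for small $\Delta$. ∎

## 6. Dimension and optimization.

In this section, $g:\mathbb R^d\to\mathbb R^p$ has a Lipschitz Jacobian with known constant $L>0$, and its $G$-blackbox has tolerance zero. Constants in $O_G(\cdot)$ depend only on $G$, which includes its size $p$. We combine Theorem 2 with random subspaces, a technique used in [4, 21].

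**Lemma 13.** *Fix $B\in\mathbb R^{p\times d}$ and $\delta\in(0,1)$. Let $\Omega\in\mathbb R^{d\times(p+2)}$ have independent standard normal entries. With probability at least $1-\delta$, we have $\|\Omega\|^2\le2d(p+2)/\delta$, and there is a matrix $C^*$ with*
$$B\Omega C^*=B,\qquad\|C^*\|_F^2\le2p/\delta .$$

*Proof.* Let the $n\le p$ columns of $W$ be an orthonormal basis of the row space of $B$. The matrix $Z=W^T\Omega$ is standard Gaussian. Take $C^*=Z^\dagger W^T$, or $C^*=0$ if $n=0$. The mean of an inverse Wishart matrix gives
$$\mathbb E\|Z^\dagger\|_F^2=\frac{n}{p+1-n}\le p.$$
Also, $\mathbb E\|\Omega\|_F^2=d(p+2)$. Apply Markov's inequality to both quantities. ∎

**Theorem 14** (linear models). *Given $x_0$, $\Delta$, and $\delta\in(0,1)$, a randomized algorithm uses $O_G(d)$ evaluations and returns an affine map $Q$ such that, with probability at least $1-\delta$,*
$$\max_{x\in B(x_0,\Delta)}\rho(Q(x),g(x))=O_G(d^2\delta^{-2}L\Delta^2).$$
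*On this event, its sample points lie within $O_G(\sqrt d\,\Delta/\delta)$ of $x_0$.*

*Proof.* Let $B=Dg(x_0)$, $P(z):=g(x_0)+\Delta Bz$, and $R:=\sqrt{2p/\delta}$. Work on the event of Lemma 13, and let $c_i^*$ be the columns of $C^*$.

For each $i\le d$, apply Theorem 2 with $\ell=1$, in dimension $p+3$, to
$$(u,s)\mapsto y\big(x_0+\Delta(\Omega u+se_i)\big),\qquad\|(u,s)\|\le2R .$$
This blackbox has tolerance $\eta:=2LR^2\Delta^2(\|\Omega\|+1)^2$ for $P(\Omega u+se_i)$. We obtain an affine model $Q_i$ with error at most $\kappa\eta$.

Let $c_i$ be a vector of least norm, subject to $\|c_i\|\le R$ and
$$\rho\big(Q_i(u,s),Q_i(u+sc_i,0)\big)\le2\kappa\eta\qquad(\|u\|\le R,\ |s|\le1).$$
The vector $c_i^*$ is feasible, so $\|c_i\|\le\|c_i^*\|$. For these $u$ and $s$,
$$\rho\big(P(\Omega(u+sc_i^*)),P(\Omega(u+sc_i))\big)\le4\kappa\eta.\tag{16}$$

Let $\|z\|\le1$. In the identity $P(z)=P(\Omega\sum_iz_ic_i^*)$, replace each $c_i^*$ by $c_i$, one index at a time. At each replacement, the sum of the other terms has norm at most $\|C^*\|_F\le R$, so (16) applies. Therefore
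$$Q(x_0+\Delta z):=Q_1\Big(\sum_iz_ic_i,\,0\Big)$$
is within $((4d+1)\kappa+1)\eta$ of $g(x_0+\Delta z)$ in orbit distance. ∎

For optimization, one subspace per iteration suffices. Call $z$ *$\varepsilon$-stationary* for $F$ if
$$F(z')\ge F(z)-\varepsilon\|z'-z\|$$
for all $z'$ near $z$. For differentiable $F$, this implies $\|\nabla F(z)\|\le\varepsilon$.

**Theorem 15** (evaluation complexity). *Let $F=f\circ g$, where $f$ is known, $G$-invariant, and $M$-Lipschitz with $M>0$. Suppose that $F(x_0)-\inf F\le\Gamma$, with $\Gamma>0$ known. For every $\varepsilon>0$, a randomized algorithm uses*
$$O_G\big(1+dML\Gamma\varepsilon^{-2}\big)$$
*evaluations and, with probability at least $3/4$, returns a point within $\varepsilon/(dML)$ of an $\varepsilon$-stationary point of $F$.*

*Proof.* Take $N$ and $\kappa$ from Theorem 2, in dimension $p+2$ and with $\ell=1$. Set
$$\Delta:=\frac{\varepsilon}{64(\kappa+1)p(p+2)dML},\qquad\eta:=8p(p+2)dL\Delta^2 .$$

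At an iterate $x$, draw a new $\Omega$. If $\|\Omega\|^2>4d(p+2)$, stay at $x$. Otherwise, on $\|u\|\le2\sqrt p\,\Delta$, the map $u\mapsto y(x+\Omega u)$ has tolerance $\eta$ for $g(x)+Dg(x)\Omega u$. Build its model $Q$, and let $u$ minimize $f\circ Q$ on this ball. Move to $x+\Omega u$ if this decreases $F=f\circ y$ by at least $\varepsilon\Delta/4$. An iteration uses at most $N+1$ evaluations.

Call $x$ *improvable* if $F(x+s)\le F(x)-\varepsilon\Delta/2$ for some $\|s\|\le\Delta$. For such an $x$, apply Lemma 13 with $\delta=1/2$. With probability at least $1/2$, the point $C^*s$ is feasible and $Dg(x)\Omega C^*s=Dg(x)s$. In that case,
$$F(x+\Omega u)\le F(x+s)+2M(\kappa+1)\eta\le F(x)-\varepsilon\Delta/4,$$
so the algorithm moves.

There are at most $T_0:=4\Gamma/(\varepsilon\Delta)$ moves. The expected number of iterations at improvable points is therefore at most $2T_0$. Run $\lceil8T_0\rceil$ iterations, and return the starting point $x$ of a uniformly chosen one. With probability at least $3/4$, it is not improvable.

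In that case, let $z$ minimize $F+\varepsilon\|\cdot-x\|$ on $B(x,\Delta)$. Then $\|z-x\|\le\Delta/2$, so $z$ is interior to the ball. The triangle inequality shows that $z$ is $\varepsilon$-stationary. ∎

The function $f$ may be nonsmooth and nonconvex. For example, $F$ may be a gap between two eigenvalues of a symmetric matrix of fixed size. The order $d\varepsilon^{-2}$ is that of finite-difference gradient descent on a smooth scalar function. Xia and Yuan [22] prove a matching lower bound for smooth functions and exact evaluations, under conditions on the accuracy and the dimension.

## 7. Conclusions and open directions.

The calculus of [12] uses labeled values of the inner map. We have shown that, for model accuracy, it is enough to observe their orbits under any known compact orthogonal group. The order of accuracy is unchanged, and the number of evaluations stays bounded as the radius shrinks. For infinite groups, the sample points must be chosen adaptively.

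The compactness argument gives no explicit values of $N$ and $\kappa$, and it does not produce a practical solver. Algorithm 1 is more concrete, but it needs a doubly logarithmic number of passes and solves nonconvex fitting problems. We have not tested either procedure numerically.

Three questions remain. The first is how the best constants grow with the group, starting with conjugation of $n\times n$ symmetric matrices. The second is whether the factor $d^2$ in Theorem 14 can be reduced to the factor $\sqrt d$ of the coordinate simplex gradient. The third is how many evaluations are needed when the Lipschitz constant is unknown, the situation that motivates the final section of [12].
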